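\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ac}{\mathrm{ac}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
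\DeclareMathOperator{\dv}{div}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{rem}[Theorem]{Remark}
\newtheorem{lem}[Theorem]{Lemma}
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{Pro}[Theorem]{Proposition}
\newtheorem{cor}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp $N^{-3/5}$ asymptotics for quadratic-cost mean-field control under a running chance constraint: application to the median of Brownian particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ uniformly elliptic diffusions, steered through their drift at a quadratic cost. They start from one point inside a smooth domain with compact boundary, and a proportion at least $p(t)<1$ of them must lie in the domain at every time $t$. A mean-field cost depending on finitely many smooth moments may be added. If this cost is convex and $p$ is continuous, or if $p$ is $C^2$, we prove that the value is $V+cN^{-3/5}+o(N^{-3/5})$, where $V$ is the value of the chance-constrained mean-field problem.

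The coefficient $c$ is expressed through the Lagrange multiplier, the optimal density on the boundary, and a universal constant attached to the fractional Brownian motion of Hurst index $1/4$. For $p$ of class $C^2$, it is positive unless some optimizer has zero multiplier. As an application, we obtain the second term, of order $N^{2/5}$, in the log-probability that the median of $N$ Brownian motions stays above a smooth curve.
\end{abstract}

\section{Introduction}

Probabilistic constraints are a standard way to express safety or risk requirements in stochastic control, see e.g.\ \cite{BEI10,PTZ21}. Germain, Pham and Warin \cite{GPW} proposed a level-set method for McKean-Vlasov control problems whose law is constrained at all times. Their first example is the running chance constraint $\Pb(X_t\in K)\geq p(t)$, and their algorithms replace the law of the state by the empirical measure of $N$ particles. This raises the question of how far the two constrained problems are from each other. In other words, what does it cost to guarantee that $Np(t)$ agents are in $K$ at every time, rather than on average?

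Without constraint, the convergence of the $N$-particle value is well understood. The rate is $1/N$ when the limiting value function is smooth \cite{GPW2}, and we refer to \cite{CDJS,DDJ,Mu26} for the general case. For constraints given by a smooth function of the law, Daudin obtained optimality conditions \cite{D21} and convergence of the values, without a rate \cite{D23}. The same problem underlies the Gibbs conditioning principle \cite{Cs84}, studied with infinitely many constraints in \cite{CCR,CC}. The paper \cite{CC} proves regularity and stability of the limit, again for smooth constraints, and mentions convergence rates as a further goal. A chance constraint has a discontinuous integrand and falls outside these smooth theories. We are not aware of a published rate for it.

Here we determine both the rate and the leading coefficient. We work with drift control at quadratic cost, uncontrolled non-degenerate noise, a common starting point, and interaction through the costs only. If the costs are convex, or if $p$ is $C^2$, then
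\[
\lim_{N\to\infty}N^{3/5}(V^N-V)=\cc\,\min\int_0^T\lambda_{\ac}(t)^{4/5}\rho(t)^{2/5}\di t .
\]
The minimum runs over the optimal mean-field laws, $\lambda_\ac$ is the density of the Lagrange multiplier, and $\rho(t)$ measures the optimal density on $\partial K$. The number $\cc\in(0,\infty)$ does not depend on the model.

The exponent has a simple explanation. Over a short time $\Delta$, the number of particles in $K$ fluctuates by $(N\rho)^{1/2}\Delta^{1/4}$. This quartic scaling goes back to Harris \cite{Ha65}, and was established for quantiles of Brownian particles by Swanson \cite{Sw07,Sw11}. The multiplier charges $\lambda$ per surplus particle and unit of time. Hence a cost of order one is paid on each window of length $\lambda^{-4/5}(N\rho)^{-2/5}$. For a Brownian motion pushed against a wall, the analogous problem was solved with Airy functions by Ferrari and Spohn \cite{FS05}. Our counting process is neither Markov nor Gaussian, and the relevant event is too rare for a central limit theorem to apply directly. Moreover $\cc$ is a small deviation constant for a non-symmetric functional, so its existence is not covered by the results for seminorms in \cite{LS05}.

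Our method is to treat the label of the particles as a time variable. The lower bound adds particles one by one, as in Lindeberg's method for free energies \cite{Ch05}. The upper bound draws them in groups, each group reacting to the previous ones according to the F\"ollmer drift \cite{Fo85,BD98} of a Gaussian problem. A small reserve of particles then makes the constraint hold exactly. Non-convex costs require a compactness property of multipliers, which we obtain by the ``regularity via duality'' technique, see \cite{Sa18}.

Section \ref{sec:main} states the results and reduces them to two bounds. Sections \ref{sec:one} and \ref{sec:gauss} contain the estimates on the diffusion and on the Gaussian problem, and Section \ref{sec:proofs} proves the two bounds. Non-convex costs are treated in Section \ref{sec:nonconvex}, and the application in Section \ref{sec:appli}.

\section{Mean-field control with a running chance constraint}\label{sec:main}

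The state in $\R^d$ and the cost are
\begin{align*}
\mathrm dX_t&=b(t,X_t)\di t+\sigma(t,X_t)(\alpha_t\di t+\mathrm dW_t),\qquad X_0=x_0,\\
J(\alpha)&=\frac12\E\int_0^T|\alpha_t|^2\di t+\Fc(y),\qquad \Fc(y)=\int_0^TF(t,y_t)\di t+G(y_T),
\end{align*}
where $W$ is a $d$-dimensional Brownian motion and $y_t=\E f(t,X_t)\in\R^{d'}$. The constraint is $\Pb(X_t\in K)\geq p(t)$ for all $t\in[0,T]$. The following is assumed throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The functions $b,\sigma,f$ are smooth, and bounded together with each of their derivatives. The matrix $a=\sigma\sigma^\top$ is uniformly elliptic. The functions $F$ and $G$ are $C^2$.
\item $K$ is a closed smooth domain, possibly unbounded, with non-empty compact boundary and outer unit normal $\mathbf n$. The point $x_0$ is interior to $K$.
\item The function $p$ is continuous and $\max p<1$.
\end{enumerate}
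\end{assumption}

We use the weak formulation. Let $R$ be the law of the uncontrolled path and $\Lc$ its generator. The least energy $\frac12\E\int|\alpha|^2$ which produces a path law $P$ is the relative entropy $H(P|R)$, and it is attained by the Girsanov drift of $P$ \cite{Fo85,Le12}. Writing $\chi_t=\one_K(X_t)$, $m^P(t)=\E^P\chi_t$ and $y^P_t=\E^Pf(t,X_t)$, the value is
\begin{equation}\label{eq:V}
V=\inf\big\{H(P|R)+\Fc(y^P):\ m^P\geq p\big\}.
\end{equation}
For $N$ particles with independent noises, set
\[
S^N_t=\sum_{i=1}^N\one_K(X^i_t),\qquad y^N_t=\frac1N\sum_{i=1}^Nf(t,X_t^i),\qquad \Omega_N=\{S_t^N\geq Np(t)\ \ \forall\, t\in[0,T]\}.
\]
A planner who observes all the particles and must ensure $\Omega_N$ almost surely has the value
\begin{equation}\label{eq:VN}
V^N=\inf_{Q(\Omega_N)=1}\Big\{\frac1NH(Q|R^{\otimes N})+\E^Q\Fc(y^N)\Big\}=-\frac1N\log\E^{R^{\otimes N}}\big[e^{-N\Fc(y^N)};\Omega_N\big].
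\end{equation}
The second equality is the Gibbs variational principle. The optimal law $Q_N$ is proportional to $e^{-N\Fc(y^N)}\one_{\Omega_N}R^{\otimes N}$.

\begin{rem}
A moving domain $K_t$, transported by a smooth compactly supported vector field, reduces to this setting by a change of variables.
\end{rem}

\subsection{Expansion of the value}

For a pair $\beta=((\beta_t)_{t\le T},\bar\beta)$, made of a bounded measurable curve and a vector of $\R^{d'}$, write $\langle\beta,y\rangle=\int_0^T\beta_t\cdot y_t\di t+\bar\beta\cdot y_T$. Similarly $\|y\|^2=\int_0^T|y_t|^2\di t+|y_T|^2$. Given a finite measure $\lambda\geq0$ on $[0,T]$, define the probability
\[
\mathrm dP^{\beta,\lambda}=Z^{-1}\exp\Big(\int\chi\di\lambda-\langle\beta,f(\cdot,X)\rangle\Big)\di R .
\]
We call $P=P^{\beta,\lambda}$ a \emph{Gibbs solution} if $m^P\geq p$, with equality $\lambda$-a.e. A time $t\in(0,T)$ is \emph{regular} if it is not an atom of $\lambda$.

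\begin{lem}\label{lem:opt}
Problem \eqref{eq:V} has minimizers. Each minimizer $P$ is a Gibbs solution, with $\beta_t=\nabla_yF(t,y_t^P)$, $\bar\beta=\nabla G(y^P_T)$ and a unique multiplier $\lambda$. Under any Gibbs solution, $X_t$ has a density $\mu(t,x)$, which is positive and jointly continuous at all $(t,x)$ with $t$ regular.
\end{lem}

Lemma \ref{lem:opt} is proved in Section \ref{sec:one}. Let $\lambda_\ac$ be the density of the absolutely continuous part of $\lambda$, and set
\[
\rho(t)=\sqrt{\frac2\pi}\int_{\partial K}\mu(t,x)\,|\sigma(t,x)^\top\mathbf n(x)|\di S(x),\qquad \Ic(P)=\int_0^T\lambda_\ac(t)^{4/5}\rho(t)^{2/5}\di t .
\]
Let $B$ be the fractional Brownian motion with $\E(B_t-B_s)^2=|t-s|^{1/2}$. For bounded $v:[0,1]\to\R$ and $\theta>0$, define
\[
\Ac(v)=\int_0^1\big(v-\inf v\big)\di s,\qquad\Lambda(\theta)=-\log\E\, e^{-\theta\Ac(B)} .
\]

\begin{Theorem}\label{th:main}
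The limit $\cc=\lim_{\theta\to\infty}\theta^{-4/5}\Lambda(\theta)$ exists and belongs to $(0,\infty)$. Under Assumption \ref{ass}, the following holds.
\begin{enumerate}
\item If $F(t,\cdot)$ and $G$ are convex, and $P$ is the unique minimizer of \eqref{eq:V}, then
\[
V^N=V+\cc\,\Ic(P)\,N^{-3/5}+o(N^{-3/5}).
\]
\item If $p\in C^2([0,T])$, then without any convexity
\[
V^N=V+\cc\min_{P\ \mathrm{optimal}}\Ic(P)\;N^{-3/5}+o(N^{-3/5}).
\]
The minimum is positive unless some minimizer of \eqref{eq:V} has multiplier $\lambda=0$. Moreover, the $\|\cdot\|$-distance from $y^N$ to $\{y^P: P\text{ attains the minimum}\}$ tends to $0$ in $Q_N$-probability.
\end{enumerate}
\end{Theorem}

\begin{rem}
For convex costs, $\lambda\neq0$ exactly when the constraint raises the value. If in addition $p$ is $C^2$, the order $N^{-3/5}$ is therefore exact in every problem where the constraint matters. We do not know a closed form for $\cc$.
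\end{rem}

\subsection{An auxiliary problem}

Fix a Gibbs solution $P=P^{\beta,\lambda}$ and $L\geq0$. For $n\geq1$ and $\xi\in C([0,T])$, define
\[
\Kc_n(\xi)=-\log\E^{P^{\otimes n}}\Big[\exp\Big(-\int(S^n-np-\xi)\di\lambda-Ln\|y^n-y^P\|^2\Big);\ S^n\geq np+\xi\Big]\in[0,\infty].
\]
We write $\Kc_n^{P,L}$ when the parameters matter. Let $\underline\cc$ and $\overline\cc$ be the lower and upper limits of $\theta^{-4/5}\Lambda(\theta)$. They belong to $(0,\infty)$ by Lemma \ref{lem:order}.

\begin{Pro}\label{pro:lower}
Let $P_N=P^{\beta_N,\lambda_N}$ and $P=P^{\beta,\lambda}$ be Gibbs solutions, with $\beta_N\to\beta$ uniformly and $\lambda_N\to\lambda$ in total variation. Then $\liminf N^{-2/5}\Kc_N^{P_N,0}(0)\geq\overline\cc\,\Ic(P)$.
\end{Pro}

\begin{Pro}\label{pro:upper}
For every Gibbs solution $P$ and $L\geq0$, $\limsup N^{-2/5}\Kc_N^{P,L}(0)\leq\underline\cc\,\Ic(P)$.
\end{Pro}

Both propositions are proved in Section \ref{sec:proofs}.

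\begin{proof}[Proof of Theorem \ref{th:main}, existence of $\cc$ and part 1]
Take $\beta=0$, $\lambda=\one_{[T/2,T]}\di t$, $m=m^{P^{0,\lambda}}$ and $p=\min(m,\max_{[T/2,T]}m)$. This is a Gibbs solution with $\Ic>0$, so the two propositions give $\overline\cc\leq\underline\cc$.

Now let $P$ be a minimizer of \eqref{eq:V} and $y=y^P$. Since $H(P|R)=\int p\di\lambda-\langle\beta,y\rangle-\log Z$, a change of measure in \eqref{eq:VN} yields
\begin{equation}\label{eq:tilt}
e^{-N(V^N-V)}=\E^{P^{\otimes N}}\Big[e^{-\int(S^N-Np)\di\lambda-N[\Fc(y^N)-\Fc(y)-\langle\beta,y^N-y\rangle]};\Omega_N\Big].
\end{equation}
The inner bracket is at most $L\|y^N-y\|^2$ for some $L$. Hence, with or without convexity,
\begin{equation}\label{eq:limsup}
\limsup N^{3/5}(V^N-V)\leq\cc\,\Ic(P).
\end{equation}
For convex costs the bracket is non-negative, and Proposition \ref{pro:lower} gives the reverse inequality.
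\end{proof}

\section{Estimates on the diffusion}\label{sec:one}

Constants $c,C>0$ may change from line to line. We write $\|\cdot\|_{3/4}$ for the norm of $H^{3/4}(0,T)$ and $\|\cdot\|_{-3/4}$ for its dual norm on measures. With the unitary Fourier transform on $\R$, let
\[
\Ec(\xi)=\sqrt{8/\pi}\int|\omega|^{3/2}|\hat\xi(\omega)|^2\di\omega=c_0\iint\frac{|\xi(t)-\xi(s)|^2}{|t-s|^{5/2}}\di s\di t .
\]
Near $\partial K$, let $\dd(t,x)$ be the signed distance to $\partial K$ for the Riemannian metric $a(t,\cdot)^{-1}$, positive in $K$. It is smooth, $|\sigma^\top\nabla\dd|=1$, and $1/|\nabla\dd|=|\sigma^\top\mathbf n|$ on $\partial K$.

The transition density $q(s,x;t,x')$ of $R$ is positive and continuous. For a Gaussian kernel $\mathsf g_r$ with variance $Cr$, it satisfies \cite{Fr64}
\[
q\leq C\mathsf g_{t-s}(x-x'),\qquad|\nabla_xq|+|\nabla_{x'}q|\leq C(t-s)^{-1/2}\mathsf g_{t-s}(x-x').
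\]
So $\dist(X_t,\partial K)\leq z$ has probability at most $Cz$ under $R$, and at most $Cz/\sqrt{t-s}$ under the law $R_{s,x}$ started from $(s,x)$. Given $X_t$, the path hits $\partial K$ during $I=[t,t+r]$ with probability at most $Cr/\dist(X_t,\partial K)^2$. Therefore
\begin{equation}\label{eq:hit}
R(X\text{ hits }\partial K\text{ during }I)\leq C|I|^{1/2},\qquad R_{s,x}(X\text{ hits }\partial K\text{ during }I)\leq C\Big(\frac{|I|}{t-s}\Big)^{1/2}.
\end{equation}

\subsection{Duality}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
Fix $\beta$. For a finite measure $\nu\geq0$, let $Z(\nu)$ be the normalizing constant of $P^{\beta,\nu}$ and $\Dc(\nu)=\log Z(\nu)-\int p\di\nu$. Every law $P'$ satisfies
\begin{equation}\label{eq:dual}
H(P'|R)+\langle\beta,y^{P'}\rangle+\Dc(\nu)=H(P'|P^{\beta,\nu})+\int(m^{P'}-p)\di\nu .
\end{equation}
Taking for $P'$ the law $R$ conditioned to stay in $K$ gives $\Dc(\nu)\geq(1-\max p)\nu([0,T])-C$. By \eqref{eq:hit}, $t\mapsto\chi_t$ is continuous in $L^1(R)$, so $\Dc$ is weakly continuous. It thus has a minimizer $\lambda$, of mass at most $C$. The first order conditions say that $P=P^{\beta,\lambda}$ is a Gibbs solution. By \eqref{eq:dual}, $P$ is the only minimizer of $H(P'|R)+\langle\beta,y^{P'}\rangle$ under the constraint, and the minimum is $-\Dc(\lambda)$. Conversely, the multiplier of any Gibbs solution minimizes the convex function $\Dc$. Since $m^P(t)\geq1-C\sqrt t$, we obtain
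\begin{equation}\label{eq:apriori}
\lambda([0,T])\leq C,\qquad C^{-1}\leq\frac{\mathrm dP}{\mathrm dR}\leq C,\qquad \{m^P=p\}\subset[t_1,T].
\end{equation}
Here $C$ and $t_1>0$ depend on $\beta$ and $p$ only through upper bounds on $|\beta|$ and $(1-\max p)^{-1}$.

Problem \eqref{eq:V} has a minimizer because $K$ is closed and the entropy has compact sublevel sets. The entropy and the admissible set being convex, a minimizer also solves the problem in which $\Fc$ is replaced by its differential. It is thus a Gibbs solution. The multiplier is unique by Lemma \ref{lem:steer}(1) below.

Let $\mathsf k(s,x;t,x')$ be the density of $X_t$ under $R_{s,x}$, weighted by $\exp(\int_{(s,t]}\chi\di\lambda-\int_s^t\beta_u\cdot f(u,X_u)\di u)$. Then $\mu=\varphi\hat\varphi$, where
\[
\hat\varphi(t,x)=\mathsf k(0,x_0;t,x),\qquad\varphi(t,x)=Z^{-1}\int\mathsf k(t,x;T,x')e^{-\bar\beta\cdot f(T,x')}\di x' .
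\]
Removing the weight on a short interval around a regular time makes $\varphi$ and $\hat\varphi$ continuous near that time, and changes them by factors uniformly close to $1$. So both are continuous at regular times.
\end{proof}

This argument applies unchanged when $\Fc$ is linear, or is increased by $L\|\cdot-z\|^2$ for a bounded curve $z$.

\subsection{Covariances}

\begin{lem}\label{lem:cov}
Let $P=P^{\beta,\lambda}$.
\begin{enumerate}
\item If $s\neq t$ tend to a regular time $t_0$, then $|t-s|^{-1/2}\Var_P(\chi_t-\chi_s)\to\rho(t_0)$.
\item For each $I$ in a finite family of disjoint intervals, let $\nu_I$ be supported in $I$, with $\int\nu_I=0$ and $\int|\nu_I|\leq1$. Then for all $r>0$,
\[
\sum_{\dist(I,I')\geq r}\Big|\Cov_P\Big(\int\chi\nu_I,\int\chi\nu_{I'}\Big)\Big|\leq Cr^{-1/2},
\]
where $C$ depends on $\beta$ and $\lambda$ only through bounds on $|\beta|$ and on the mass of $\lambda$.
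\end{enumerate}
\end{lem}

\begin{proof}
1) Let $s<t$. By \eqref{eq:hit}, the variance is $P(\chi_s\neq\chi_t)+O(t-s)$, and
\[
P(\chi_s\neq\chi_t)=(1+o(1))\int\hat\varphi(s,x)\,\E^{R_{s,x}}[\varphi(t,X_t);\chi_t\neq\chi_s]\di x .
\]
Points outside a neighbourhood of $\partial K$ contribute $O(t-s)$. If $\dd(s,x)=z\sqrt{t-s}$, then $R_{s,x}(\chi_t\neq\chi_s)$ is at most $C/(1+z^2)$, and tends to $\Pb(\mathsf N>|z|)$ with $\mathsf N$ standard normal. The integral of this limit over $z\in\R$ is $\sqrt{2/\pi}$. We conclude by the coarea formula and dominated convergence.

2) By weak approximation we may assume that $\lambda$ has a smooth density. Let $\Gamma(t)=1+\int|t-u|^{-1/2}\lambda(\mathrm du)$, so that $\int_0^T\Gamma\leq C$. We have $\mathsf k\leq Cq$, and Duhamel's formula gives
\[
|\nabla_x\mathsf k|\leq C\big((t-s)^{-1/2}+\Gamma(s)\big)\mathsf g_{t-s},\qquad|\nabla_{x'}\mathsf k|\leq C\big((t-s)^{-1/2}+\Gamma(t)\big)\mathsf g_{t-s}.
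\]
Likewise, on $\partial K$ the functions $\varphi,\hat\varphi$ are bounded and their gradients are at most $C\Gamma(t)$.

If $w$ and $\hat w$ solve the backward and forward equations associated with $\mathsf k$, and one of them has Gaussian decay, the potential cancels in Green's formula:
\[
\frac{\mathrm d}{\mathrm dt}\int_Kw\hat w=\int_{\partial K}\Big(\tfrac12a(w\nabla\hat w-\hat w\nabla w)+(\tfrac12\dv a-b)w\hat w\Big)\cdot\mathbf n\di S .
\]
In particular $|(m^P)'|\leq C\Gamma$. For $s<u<t$ we have
\[
\E^P\chi_s\chi_t=\int\Big(\int_K\hat\varphi(s,x)\mathsf k(s,x;u,z)\di x\Big)\Big(\int_K\mathsf k(u,z;t,x')\varphi(t,x')\di x'\Big)\di z .
\]
Differentiate each factor by Green's formula, with $u$ fixed near the midpoint. Since $\iint_{\partial K\times\partial K}\mathsf g_\delta(x-x')\leq C\delta^{-1/2}$, we get, with $\delta=t-s$,
\[
|\partial_s\partial_t\Cov_P(\chi_s,\chi_t)|\leq C\delta^{-1/2}\big(\delta^{-1/2}+\Gamma(s)\big)\big(\delta^{-1/2}+\Gamma(t)\big).
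\]
The integral of the right-hand side over $\{\delta\geq r\}$ is at most $Cr^{-1/2}$. It remains to integrate by parts in $s$ and $t$, the primitive of $\nu_I$ being bounded by $\one_I$.
\end{proof}

\subsection{The cost of moving the threshold}

Fix a Gibbs solution $P$ and $L\geq0$, and let $\eta_0=(1-\max p)/2$. For continuous $\xi$ with $\|\xi\|_\infty\leq\eta_0$, set
\[
\Rc(\xi)=\min_{m^{P'}\geq p+\xi}\Big\{H(P'|P)+\int(m^{P'}-p-\xi)\di\lambda+L\|y^{P'}-y^P\|^2\Big\}.
\]
By \eqref{eq:dual}, this is a convex problem of type \eqref{eq:V}. Its minimizer $P[\xi]$ therefore satisfies $C^{-1}R\leq P[\xi]\leq CR$, uniformly in $\xi$. By strong convexity of the entropy, $P[\xi]$ is continuous in $\xi$.

\begin{lem}\label{lem:steer}
\begin{enumerate}
\item For $t'>0$ and signed measures $\nu$ on $[t',T]$, $\|\nu\|_{-3/4}^2\leq C_{t'}\Var_R(\int\chi\di\nu)$.
\item $\Rc(\xi)\leq C\|\xi\|_{3/4}^2$.
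\item Given $\gamma>0$, each regular time $t$ has an open neighbourhood $O(t,\gamma)\subset(0,T)$ with the following property. Let $\Jc$ be a finite family of disjoint compact intervals $J\subset O(t_J,\gamma)$. There is $C$ such that, if $\xi$ is Lipschitz, vanishes outside $\bigcup J$ and $\|\xi\|_\infty\|\xi'\|_\infty\leq1/C$, then
\[
\Rc(\xi)\leq\sum_{J\in\Jc}\frac{1+\gamma}{2\rho(t_J)}\,\Ec(\xi\one_J)+C\|\xi\|_\infty\|\xi'\|_\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We first construct a law $P'$ with $m^{P'}=m^P+\xi$. Take an even $\eta\in C_c^\infty(\R)$ with integral $1$, and let
\[
U(t,z)=\int\xi(t-z^2s)\eta(s)\di s,\qquad\kappa(z)=\int\cos(z^2s)\eta(s)\di s .
\]
Then $|U|\leq C\|\xi\|_\infty$ and $|U_z|\leq C\min(|z|\|\xi'\|_\infty,\|\xi\|_\infty/|z|)$, so $U_z^2\leq C\|\xi\|_\infty\|\xi'\|_\infty$. The Fourier transform of $U$ in time is $\hat\xi(\omega)\kappa(|\omega|^{1/2}z)$, whence
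\begin{equation}\label{eq:ext}
\iint\big(U_t-\tfrac12U_{zz}\big)^2\di t\di z=c_\kappa\sqrt{\pi/8}\;\Ec(\xi),\qquad c_\kappa=\int_\R\big(\kappa^2+\tfrac14\kappa''^2\big).
\end{equation}
The function $e^{-|z|}(\cos z+\sin|z|)$ gives $c_\kappa=2$. It is an $H^2$-limit of even $C_c^\infty$ functions equal to $1$ near $0$, and these correspond to Schwartz functions $\eta$. After truncation and normalization, we may thus choose $\eta$ with $c_\kappa$ as close to $2$ as we like.

Let $\varpi(t,x)$ be smooth, supported in a collar $\{|\dd|\leq z_0\}$, with $\int_{\partial K}\varpi|\sigma^\top\mathbf n|\di S=1$ for all $t$. Set
\[
\Xi=-U(t,\dd)\,\varpi\,a\nabla\dd,\qquad w=\dv\Xi,\qquad\jmath=-\partial_t\Xi+\tfrac12\dv(aw)-bw .
\]
Then $\int_Kw(t,x)\di x=\xi(t)$ and $\partial_tw=\Lc^*w-\dv\jmath$. Moreover
\begin{equation}\label{eq:flux}
|w|+\big|\sigma^{-1}\jmath-(U_t-\tfrac12U_{zz})\,\varpi\,\sigma^\top\nabla\dd\big|\leq C(|U|+|U_z|)\one_{|\dd|\leq z_0}.
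\end{equation}
If $\xi$ vanishes near $t=0$ and $z_0$ is small, then $\mu$ is bounded below on the support of $\Xi$. For small $\xi$ we then have $|w|\leq\mu/2$.

The law $P$ is Markov, so its drift, a limit of conditional expectations of future increments, is a feedback $\alpha(t,X_t)$. It satisfies $\iint|\alpha|^2\mu=2H(P|R)$. The flow $\mu+w$ solves the Fokker-Planck equation with the control $\alpha'=(\alpha\mu+\sigma^{-1}\jmath)/(\mu+w)$. By the superposition principle \cite[Theorem 2.5]{Tr16}, a narrowly continuous probability solution of a Fokker-Planck equation, whose coefficients it integrates, is the marginal flow of a solution of the martingale problem. This provides $P'$, and Girsanov's theorem gives
\begin{equation}\label{eq:Hprime}
H(P'|P)=\frac12\iint|\alpha'-\alpha|^2(\mu+w)=\frac12\iint\frac{|\sigma^{-1}\jmath-\alpha w|^2}{\mu+w}.
\end{equation}

1) Apply the construction with $R$ in place of $P$, so that $\alpha=0$, and with $s\xi$ in place of $\xi$, where $\xi\in C_c^\infty((t'/2,\infty))$ and $s\to0$. By \eqref{eq:ext}, \eqref{eq:flux} and Plancherel's theorem, $H(P'|R)\leq Cs^2\|\xi\|^2_{H^{3/4}(\R)}$. For $u\in\R$, the entropy inequality reads
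\[
us^2\int\xi\di\nu\leq H(P'|R)+\log\E^R\exp\Big(us\int(\chi-m^R)\di\nu\Big).
\]
Divide by $s^2$, let $s\to0$ and optimize in $u$. This gives $|\int\xi\di\nu|^2\leq C\|\xi\|^2_{H^{3/4}(\R)}\Var_R(\int\chi\di\nu)$. A general $\xi\in H^{3/4}(0,T)$ is handled by extension, cutoff and density.

2) Let $\nu\geq0$ have bounded mass and be carried by $[t',T]$. The derivative of $\Dc$ at $\lambda$ in the direction $\nu-\lambda$ is non-negative. Its second derivative along the segment is the variance of $\int\chi\di(\nu-\lambda)$ under a law larger than $cR$. So part 1 gives
\begin{equation}\label{eq:strong}
\Dc(\nu)-\Dc(\lambda)\geq c\|\nu-\lambda\|^2_{-3/4}.
\end{equation}
Suppose $L=0$, and let $\nu$ be the multiplier for the threshold $p+\xi$. By \eqref{eq:dual}, \eqref{eq:apriori} and \eqref{eq:strong},
\[
\Rc(\xi)=\Dc(\lambda)-\Dc(\nu)+\int\xi\di(\nu-\lambda)\leq C\|\xi\|_{3/4}^2 .
\]
The case $L>0$ follows, since $\|y^{P'}-y^P\|^2\leq CH(P'|P)$ by Pinsker's inequality.

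3) Let $\gamma'>0$. Near $t_J$, take for $\varpi$ a normalized smooth approximation of $\sqrt{2/\pi}\,\mu(t_J,\cdot)/\rho(t_J)$, multiplied by a cutoff in $\dd$. By continuity of $\mu$, for $t$ in a neighbourhood of $t_J$ and all small $z_0$,
\[
\sup_z\int_{\{\dd(t,\cdot)=z\}}\frac{\varpi^2}{\mu|\nabla\dd|}\di S\leq(1+\gamma')\frac{\sqrt{2/\pi}}{\rho(t_J)} .
\]
Choose $z_0$ so small that the fields attached to the functions $\xi\one_J$ have disjoint time supports, inside these neighbourhoods. In \eqref{eq:Hprime}, the coarea formula and \eqref{eq:ext} bound the main term by $\frac{c_\kappa}{4\rho(t_J)}\Ec(\xi\one_J)$, up to a factor close to $1$. The remainder in \eqref{eq:flux}, the term $\alpha w$ and the term $L\|y^{P'}-y^P\|^2$ contribute at most $C\sup(U^2+U_z^2)\leq C\|\xi\|_\infty\|\xi'\|_\infty$. Finally, $\int(m^{P'}-p-\xi)\di\lambda=0$.
\end{proof}

\subsection{Fluctuations of the number of particles}

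Suppose that $n$ paths are drawn successively, the conditional law of each given the previous ones being at most $CR$. Their \emph{centred count} is
\[
M_t=\sum_{i\leq n}\big(\chi^i_t-\E[\chi_t^i\,|\,X^1,\dots,X^{i-1}]\big).
\]
For $r=T2^{-j}$, let $M^{(r)}$ be the piecewise affine function whose value at each node $s\in r\mathbb Z\cap[0,T]$ is $\inf_{|t-s|\leq r}M_t$. Then $M^{(r)}\leq M$.

\begin{lem}\label{lem:osc}
For intervals with $|I|\geq n^{-2}$, we have $\|\osc_IM\|_{L^8}\leq Cn^{1/2}|I|^{1/4}$. For $r\geq n^{-2}$ and all $t$,
\begin{equation}\label{eq:env}
\|M_t-M_t^{(r)}\|_{L^2}+r\|\partial_tM^{(r)}_t\|_{L^2}\leq Cn^{1/2}r^{1/4},\qquad\E\|M^{(r)}\|^2_{3/4}\leq Cn/r .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:hit} and Rosenthal's inequality for martingales, $\|M_t-M_s\|_{L^8}\leq C(n^{1/2}|t-s|^{1/4}+1)$. On an interval of length of order $n^{-2}$, the oscillation of $M$ is at most $C$ plus the number of paths that hit $\partial K$, and so is bounded in $L^8$. Dyadic chaining down to this length gives
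\[
\|\osc_IM\|_{L^8}\leq C\sum_{j\geq0}2^{j/8}n^{1/2}(2^{-j}|I|)^{1/4}\leq Cn^{1/2}|I|^{1/4}.
\]
The first bound in \eqref{eq:env} follows. We shall repeatedly use the interpolation inequality
\begin{equation}\label{eq:interp}
\|g\|_{3/4}\leq C\|g\|_{L^2(0,T)}^{1/4}\|g\|_{H^1(0,T)}^{3/4}.
\end{equation}
It gives $\E\|M^{(r)}-M^{(2r)}\|^2_{3/4}\leq Cn/r$. Summing the square roots over the dyadic scales yields the second bound.
\end{proof}

\section{An auxiliary Gaussian problem}\label{sec:gauss}

Let $(e_j)$ be an orthonormal basis of the mean-zero functions in $L^2(0,1)$, made of eigenfunctions of the covariance of $B-\int_0^1B$, with eigenvalues $\kappa_j\downarrow0$. Up to an additive constant, $\kappa_je_j(t)=-\frac12\int_0^1|t-s|^{1/2}e_j(s)\di s$, so $e_j\in C^1([0,1])$. Put
\[
\zeta_j(v)=\kappa_j^{-1/2}\int_0^1ve_j,\qquad\Pi_kv=\sum_{j\leq k}\zeta_j(v)\,\kappa_j^{1/2}e_j .
\]
We use the following standard facts on Gaussian measures \cite{Bo98}. The $\zeta_j(B)$ are independent and standard normal, and $\Pi_kB\to B-\int_0^1B$ in $L^2(\Pb;C([0,1]))$. The Cameron-Martin space $\Hc$ has the norm $\|v\|_\Hc^2=\sum\zeta_j(v)^2$. Since $\Var(\int B\nu)=\sqrt{\pi/8}\int|\omega|^{-3/2}|\hat\nu|^2$ when $\int\nu=0$, the space $\Hc$ consists of the mean-zero functions of $H^{3/4}(0,1)$, and $\|v\|^2_\Hc$ is the infimum of $\Ec$ over the extensions of $v$ to $\R$. In particular, $1$ and the $e_j$ span a dense subspace of $C([0,1])$.

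Note also that $\Ac$ is $2$-Lipschitz for the uniform norm, and that $\|v-\int v\|_{L^1}\leq2\Ac(v)$.

\begin{lem}\label{lem:order}
$0<\underline\cc\leq\overline\cc<\infty$.
\end{lem}

\begin{proof}
By \cite{MR95}, $\Pb(\sup_{[0,1]}|B|\leq z)\geq e^{-Cz^{-4}}$ for $z\leq1$. The choice $z=\theta^{-1/5}$ gives the upper bound.

For $r=1/n$ we have $\Ac(B)\geq\frac12\int_0^r\sum_{i=1}^{n-1}|B_{s+ir}-B_{s+(i-1)r}|\di s$. By the moving average representation of $B$, each increment has conditional variance at least $cr^{1/2}$ given the previous ones. Jensen's inequality in $s$ then gives $\E e^{-\theta\Ac(B)}\leq(C\theta^{-1}r^{-5/4})^{n-1}$. Take for $n$ a small multiple of $\theta^{4/5}$.
\end{proof}

The next lemma says that different time windows hardly interact once finitely many modes are removed. For $k<k'$, write $\zeta_{k,k'}=(\zeta_j)_{k<j\leq k'}$.

\begin{lem}\label{lem:decouple}
Let $\eps>0$ and $\psi\in C_c^\infty((0,1);[0,1])$. The following holds for all large $k$.
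\begin{enumerate}
\item For any $k'>k$, the matrices $\Sigma_i=\Cov\big(\zeta_{k,k'}(B),\zeta_{k,k'}(B_{i(1+\eps)+\cdot})\big)$, $i\in\mathbb Z$, satisfy $\Sigma_0=\mathrm{Id}$ and $\sum_{i\neq0}\|\Sigma_i\|_{\mathrm{op}}\leq\eps$.
\item For any finite family $u_i\in\Hc$, $i\in\mathbb Z$,
\[
\Ec\Big(\sum_i\big(\psi\,(u_i-\Pi_ku_i)\big)(\cdot-i)\Big)\leq(1+\eps)\sum_i\|u_i\|^2_\Hc .
\]
\end{enumerate}
\end{lem}

\begin{proof}
1) By compact embedding, there is $\eps_k\to0$ with $\|v-\Pi_kv\|_\Hc\leq\eps_k\|v'\|_{L^2}$ for all mean-zero $v\in H^1(0,1)$. For a unit vector $(x_j)_{k<j\leq k'}$, let $w$ be the primitive of $\sum x_j\kappa_j^{-1/2}e_j$ which vanishes at $0$ and $1$. Then $|\int wv'|=|\sum x_j\zeta_j(v)|\leq\eps_k\|v'\|_{L^2}$, so $\|w\|_{L^2}\leq\eps_k$. The two windows are at distance at least $\eps|i|$. Integrating the kernel $-\frac12|t-s|^{1/2}$ by parts in both variables gives $\|\Sigma_i\|_{\mathrm{op}}\leq(\eps|i|)^{-3/2}\eps_k^2$.

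2) Let $v_i=u_i-\Pi_ku_i$, and use the double integral form of $\Ec$. The pairs $(s,t)\in[i,i+1]^2$ contribute at most $(1+\eps/2)\|v_i\|_\Hc^2+C\|v_i\|_{L^2}^2$, because $\psi$ is Lipschitz and bounded by $1$. The other pairs contribute at most $C\sum\|v_i\|^2_{L^2}$, because $\psi$ vanishes near $0$ and $1$. Here $C$ does not depend on $k$, while $\|v_i\|^2_{L^2}\leq\kappa_{k+1}\|u_i\|^2_\Hc$.
\end{proof}

Call a function $\Phi$ on a Euclidean space \emph{tame} if it is smooth and each derivative of order at least one is bounded. Every Lipschitz function is a uniform limit of tame ones. For tame $\Phi$ and a Brownian motion $W$ in that space, the function $\Wc(s,z)=-\log\E e^{-\Phi(z+W_1-W_s)}$ has bounded derivatives and solves
\begin{equation}\label{eq:HJ}
\partial_s\Wc+\tfrac12\Delta\Wc=\tfrac12|\nabla\Wc|^2,\qquad\Wc(1,\cdot)=\Phi .
\end{equation}

\begin{lem}\label{lem:minorant}
For each $k$ there is $C_k$ with the following property. For all $\theta\geq2$ there are $k'>k$ and a tame $\Phi$ such that $\Wc(0,0)\geq\Lambda(\theta)-C_k\log\theta$, and $\Phi(\zeta_{k,k'}(v))\leq\theta\int_0^1v$ for all bounded $v\geq0$.
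\end{lem}

\begin{proof}
Let $\phi_{k'}(z)=\inf\{\int v:v\geq0\text{ bounded},\ \zeta_{k,k'}(v)=z\}$. This function is finite and sublinear, hence Lipschitz. Let $B^\perp=B-\Pi_kB$ and $\phi=\min_\pi\Ac(B^\perp+\pi)$, where $\pi$ ranges over the span of $e_1,\dots,e_k$.

The sequence $\phi_{k'}(\zeta_{k,k'}(B))$ increases with $k'$ and is bounded by $\phi$. Its limit is $\phi$. Indeed, a subsequence of almost minimizers converges weakly to a non-negative measure with the same coordinates $\zeta_j$, $j>k$, as $B$. By density of the span of $1$ and the $e_j$, this measure is $(B^\perp+\pi+\mathrm{const})\di s$ for some $\pi$. So its mass is at least $\phi$.

A minimizer $\pi^*$ equals $\Pi_k(B^\perp+\pi^*)$, so $\|\pi^*\|_\Hc\leq C_k\phi$. Since $\Pi_kB$ is independent of the increments of $B^\perp$, on $\{\phi\leq1\}$ the conditional probability of $\|\Pi_kB-\pi^*\|_\infty\leq1/\theta$ is at least $c_k\theta^{-k}$. On that event, $\theta\Ac(B)\leq\theta\phi+2$. Therefore
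\[
\E e^{-\theta\phi}\leq e^{-\theta}+C_k\theta^ke^{-\Lambda(\theta)}\leq C_k'\theta^ke^{-\Lambda(\theta)},
\]
by Lemma \ref{lem:order}. Take $k'$ large and a tame $\Phi$ with $\theta\phi_{k'}-1\leq\Phi\leq\theta\phi_{k'}$.
\end{proof}

\begin{lem}\label{lem:strategy}
Let $B^1,B^2,\dots$ be independent copies of $B$, and $\theta\geq1$. There are integers $l,k'$ and controls $u_j=u_j(B^1,\dots,B^{j-1})$, $j\leq l$, with values in the span of $e_1,\dots,e_{k'}$, such that
\[
\E\Big[\frac1{2l}\sum_{j\le l}\|u_j\|_\Hc^2+\theta\Ac(Y)\Big]\leq\Lambda(\theta)+1,\qquad\E\Ac(Y)^2\leq C,\qquad\text{where } Y=\sum_{j\le l}\Big(\frac{B^j}{\sqrt l}+\frac{u_j}l\Big).
\]
Each $u_j$ is a bounded continuous function of the first $k'$ coordinates of its arguments, and $C$ is an absolute constant.
\end{lem}

\begin{proof}
Let $\Phi\geq0$ be a tame approximation of $z\mapsto\theta\Ac(\sum_{j\leq k'}z_j\kappa_j^{1/2}e_j)$, and solve $\mathrm dZ_s=-\nabla\Wc(s,Z_s)\di s+\mathrm dW_s$ with $Z_0=0$. By \eqref{eq:HJ},
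\[
\E\Big[\frac12\int_0^1|\nabla\Wc(s,Z_s)|^2\di s+\Phi(Z_1)\Big]=\Wc(0,0).
\]
The law of $Z_1$ is that of $W_1$ tilted by $e^{-\Phi}$, so $\E\Phi(Z_1)^2\leq\E\Phi(W_1)^2\leq C\theta^2$. Let $u_j$ be the drift at step $j$ of the Euler scheme with step $1/l$ and noises $l^{-1/2}\zeta_{0,k'}(B^j)$, read in the basis $(\kappa_i^{1/2}e_i)$. The scheme converges in $L^2$ as $l\to\infty$. Since $\Pi_{k'}B\to B-\int B$ in $L^2(\Pb;C([0,1]))$, it suffices to take $k'$ large, then $\Phi$ accurate, then $l$ large.
\end{proof}

\section{Proofs of the two bounds}\label{sec:proofs}

Set $\tau=N^{-2/5}$. Both proofs cut time into blocks of length of order $\tau$, as follows.

Let $\nu\geq0$ be a finite measure, $\Tc\subset\{\nu_\ac>0\}$ a measurable set, and $\gamma>0$. By the differentiation theorem and Vitali's covering theorem, there is a finite family $\Jc$ of disjoint compact intervals which covers $\Tc$ up to measure $\gamma$ and has the following properties. Each $J$ is centred at a regular time $t_J\in\Tc$ and contained in $O(t_J,\gamma)$. With $\ell_J=\nu_\ac(t_J)$ and $\rho_J=\rho(t_J)$,
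\begin{equation}\label{eq:vitali}
|\nu-\ell_J\mathrm dt|(J)\leq\gamma\ell_J|J|,\qquad|\rho-\rho_J|\leq\gamma\rho_J\ \text{ a.e. on }J .
\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:sigma}
\Ic_\Jc:=\sum_J\ell_J^{4/5}\rho_J^{2/5}|J|=(1+O(\gamma^{4/5}))\int_{\bigcup J}\nu_\ac^{4/5}\rho^{2/5}\di t .
\end{equation}
Given $\theta$ and a number $N'$ of particles, a \emph{block} is an interval $I=[t_I,t_I+|I|)\subset J$ with
\[
|I|=\theta^{4/5}\ell_J^{-4/5}(N'\rho_J)^{-2/5}.
\]
Its amplitude is $A_I=(N'\rho_I)^{1/2}|I|^{1/4}$, where $\rho_I$ is the mean of $\rho$ on $I$. If $N'$ is of order $N$, then $A_I$ is of order $1/\tau$. Moreover
\begin{equation}\label{eq:theta}
\big|\ell_JA_I|I|-\theta\big|\leq\gamma\theta .
\end{equation}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition \ref{pro:lower}]
Fix a small $\eps>0$, and $k$ as in Lemma \ref{lem:decouple}. Fix a large $\theta$, and $k',\Phi,\Wc$ as in Lemma \ref{lem:minorant}. Use the covering above with $\nu=\lambda$, $\Tc=\{\lambda_\ac>0\}$, $\gamma=\eps^2$ and $N'=N$. Constants may depend on all these choices. Expectations are under $P_N^{\otimes N}$, and $m=m^{P_N}$.

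\smallskip\noindent\emph{Step 1: reduction to finitely many coordinates per block.}
Fill each $J$ with blocks separated by gaps of length $\eps|I|$. By \eqref{eq:vitali}, the set $\{\lambda_\ac\geq(1-\eps)\ell_J\}$ occupies a fraction at least $1-\eps$ of $J$. Up to measure $o(1)$, it is contained in $E_N=\{t\in J:(\lambda_N)_\ac\geq(1-2\eps)\ell_J\}$. By the density theorem, there is $\delta_N\to0$ such that, for large $N$, a fraction at least $1-2\eps$ of the blocks satisfy $|I\setminus E_N|\leq\delta_N|I|$. We keep only these. Their number is at least $(1-4\eps)\theta^{-4/5}\Ic_\Jc/\tau$.

For such a block, let $E_I\subset[0,1]$ be the rescaled copy of $E_N\cap I$. Let $e_j^I$ equal $e_j$ minus its mean over $E_I$ on $E_I$, and $0$ elsewhere. These functions are bounded, have mean zero, and tend to $e_j$ in $L^1$, uniformly in $I$. For a path $X$, define
\[
z^I(X)=\Big(A_I^{-1}\kappa_j^{-1/2}\int_0^1(\chi-m)(t_I+|I|s)\,e^I_j(s)\di s\Big)_{k<j\leq k'},\qquad Z^I_i=\sum_{i'\leq i}z^I(X^{i'}).
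\]
Let $v(s)=A_I^{-1}(S^N-Np)(t_I+|I|s)$ on $E_I$, and extend $v$ to $[0,1]$ by its mean over $E_I$. Since $m=p$ a.e.\ on $E_N$, we have $\zeta_{k,k'}(v)=Z_N^I$. On $\Omega_N$ we have $v\geq0$. So \eqref{eq:theta} and Lemma \ref{lem:minorant} give, for large $N$,
\[
\int_I(S^N-Np)\di\lambda_N\geq(1-4\eps)\,\theta\int_0^1v\geq(1-4\eps)\,\Phi(Z^I_N).
\]
With $\varrho=1-4\eps$ and $\mathcal U_i=\sum_I\Wc(i/N,Z_i^I)$, it follows that
\begin{equation}\label{eq:KU}
\Kc_N^{P_N,0}(0)\geq-\log\E\, e^{-\varrho\,\mathcal U_N}.
\end{equation}

\smallskip\noindent\emph{Step 2: the contribution of one particle.}
Let $\Sigma_{II'}=\Sigma_i$ if $I'$ lies $i$ places after $I$ in the same $J$, counting the discarded blocks too. Let $\Sigma_{II'}=0$ if they lie in different intervals $J$. We claim that
\begin{equation}\label{eq:covsum}
\sum_{I,I'}\big\|N\Cov(z^I,z^{I'})-\Sigma_{II'}\big\|_{\mathrm{op}}=o(1/\tau).
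\end{equation}
By Lemmas \ref{lem:cov}(2) and \ref{lem:decouple}(1), the pairs at distance at least $r\tau$ contribute at most $o_r(1)/\tau$, where $o_r(1)\to0$ as $r\to\infty$, uniformly in $N$. For the other pairs, the test functions have mean zero, so $\Cov(\chi_s,\chi_t)$ may be replaced by $-\frac12\Var(\chi_t-\chi_s)$. The corresponding terms of \eqref{eq:covsum} are bounded, by \eqref{eq:hit}. They tend to $0$ when $I$ tends to a regular time, by Lemma \ref{lem:cov}(1) and because $\mathrm dP_N/\mathrm dP\to1$ uniformly. Dominated convergence proves the claim.

Let $\Nc$ be the number of blocks during which $X$ hits $\partial K$. By \eqref{eq:hit}, under $R$ and given the path up to the end of a block, the expected number of later such blocks is at most $C\sum_{j\leq C/\tau}j^{-1/2}\leq C\tau^{-1/2}$. Iterating gives $\E\Nc^4\leq C\tau^{-2}$. Since $|z^I|\leq C\tau\osc_I(\chi-m)$, we also have
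\begin{equation}\label{eq:zbound}
|z^I|\leq C\tau,\qquad\sum_I|z^I|\leq C\tau(\Nc+\tau^{-1/2})\leq C .
\end{equation}

\smallskip\noindent\emph{Step 3: adding the particles one at a time.}
Let $\E_i$ denote expectation given the first $i$ particles. Put $x_I=\nabla\Wc(i/N,Z_i^I)$, which is bounded. Write $\mathcal U_{i+1}-\mathcal U_i=D_1+D_2$ with $D_1=\sum_Ix_I\cdot z^I(X^{i+1})$. By Taylor's formula,
\[
D_2=\sum_I\Big(\tfrac1N\partial_s\Wc+\tfrac12\nabla^2\Wc\,[z^I,z^I]+O\big(|z^I|^3+|z^I|/N+N^{-2}\big)\Big).
\]
We have $\E_iD_1=0$. By \eqref{eq:HJ}, \eqref{eq:covsum}, \eqref{eq:zbound} and Lemma \ref{lem:decouple}(1),
\[
N\E_iD_2=\tfrac12\sum_I|x_I|^2+o(1/\tau),\qquad N\E_iD_1^2\leq(1+\eps)\sum_I|x_I|^2+o(1/\tau),
\]
uniformly in $i$ and in the first $i$ paths.

Recall that $N=\tau^{-5/2}$. Thus $\E_iD_1^2\leq C\tau^{3/2}$. By \eqref{eq:zbound}, $D_1$ and $D_2$ are bounded, $\E_iD_1^4\leq C\tau^2$ and $\E_iD_2^2\leq C\tau^3$. The Cauchy-Schwarz inequality gives $\E_i[|D_1|^3+|D_1D_2|+D_2^2]\leq C\tau^{7/4}$. Since $\varrho(1+\eps)\leq1$,
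\[
\E_i\,e^{-\varrho(D_1+D_2)}\leq1-\varrho\,\E_iD_2+\tfrac12\varrho^2\E_iD_1^2+C\tau^{7/4}\leq1+o(\tau^{3/2}).
\]
Multiplying these $N$ inequalities gives $\E e^{-\varrho\,\mathcal U_N}\leq\exp(-\varrho\,\mathcal U_0+o(1/\tau))$. By \eqref{eq:KU},
\[
\liminf_N\tau\Kc_N^{P_N,0}(0)\geq(1-4\eps)^2\,\theta^{-4/5}\big(\Lambda(\theta)-C_k\log\theta\big)\,\Ic_\Jc .
\]
Let $\theta\to\infty$ along a sequence realizing $\overline\cc$. Then let $\eps\to0$ and use \eqref{eq:sigma}.
\end{proof}

\subsection{The upper bound}

Suppose that $n'$ paths are drawn in $l$ successive groups. Given the previous groups, group $j$ consists of $n_j$ independent paths with law $P[\xi_j]$, where $\xi_j$ is a function of the previous groups and $\|\xi_j\|_\infty\leq\eta_0$. Let $Q$ be the resulting law. Let $M^j$ be the centred count of group $j$, and put $M=\sum_jM^j$ and $Y=M+\sum_jn_j\xi_j$. Lemma \ref{lem:osc} applies to $M$, with a constant independent of $l$.

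\begin{lem}\label{lem:glue}
Let $\xi$ be continuous, and let $g\leq Y-\xi$ be a continuous function depending on the $n'$ paths. Let $E$ be an event with $Q(E^c)\leq\min(C/n',1/2)$. Then
\[
\Kc_{n'+n}(\xi)\leq\frac1{Q(E)}\,\E^Q\Big[\sum_jn_j\Rc(\xi_j)+\int(Y-\xi-g)\di\lambda+\Kc_n(-g)\one_E\Big]+C'l .
\]
\end{lem}

\begin{proof}
The count of the first $n'$ paths satisfies
\[
S^{n'}-n'p=Y+\sum_jn_j(m^{P[\xi_j]}-p-\xi_j)\geq\xi+g .
\]
So the constraint holds as soon as the count of the last $n$ paths is at least $np-g$. Let $\bar y^j$ be the empirical mean of $f$ over group $j$. By convexity of $\|\cdot\|^2$, integrating over the last $n$ paths gives $e^{-\Kc_{n'+n}(\xi)}\geq\E^Q[e^{-\Upsilon};E]$, where
\[
\Upsilon=\log\frac{\mathrm dQ}{\mathrm dP^{\otimes n'}}+\int(S^{n'}-n'p-\xi-g)\di\lambda+L\sum_jn_j\|\bar y^j-y^P\|^2+\Kc_n(-g).
\]
Apply Jensen's inequality under $Q(\cdot\,|E)$. The first term of $\Upsilon$ is at least $-Cn'$ and the next two are non-negative. So $\one_E$ can be removed from these three terms at a cost $O(1)$. We conclude by the chain rule for entropy and the definition of $\Rc$, since the conditional mean of $n_j\|\bar y^j-y^P\|^2$ is $n_j\|y^{P[\xi_j]}-y^P\|^2+O(1)$.
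\end{proof}

This already gives the right order, and shows what a reserve of particles can achieve.

\begin{lem}\label{lem:repair}
If $\|\xi\|_\infty\leq\eta_0n/2$, then $\Kc_n(\xi)\leq C_1\|\xi\|^2_{3/4}/n+C_2n^{2/5}$.
\end{lem}

\begin{proof}
We argue by induction on $n$. For $n$ below a fixed $n_0$, it suffices to consider the event that all paths stay in $K$.

For $n\geq n_0$, apply Lemma \ref{lem:glue} with one group of $n'=\lceil n/2\rceil$ paths and $\xi_1=\xi/n'$, so that $Y-\xi=M$. Take $g=M^{(r)}$ with $r$ of order $n^{-2/5}$, and $E=\{\|g\|_\infty\leq\eta_0(n-n')/2\}$. By Lemma \ref{lem:osc}, $Q(E^c)\leq C/n$, so $1/Q(E)\leq1.1$ if $n_0$ is large. Lemma \ref{lem:steer}(2), \eqref{eq:env} and the induction hypothesis give
\[
\Kc_n(\xi)\leq1.1\Big(C\|\xi\|^2_{3/4}/n+Cn^{1/2}r^{1/4}+CC_1/r+C_2(n/2)^{2/5}\Big)+C .
\]
Both $n^{1/2}r^{1/4}$ and $1/r$ are of order $n^{2/5}$, and $1.1\cdot2^{-2/5}<1$. The induction closes on choosing $C_1=1.1\,C$ and then $C_2$ large.
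\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:upper}]
\emph{Step 1: the parameters.} They are chosen in the order $\eps,\theta,\gamma,N$. A constant $C$ depends on none of them, $C_\eps$ only on $\eps$, and $C_\theta$ only on $\eps$ and $\theta$. The symbols $O$ and $o$ refer to $N\to\infty$ with everything else fixed.

Fix $\eps>0$ and let $\nu=\lambda+\eps\di t$. Choose $\Tc$, with complement of measure at most $\eps^3$, on which $\nu_\ac$ and $\rho$ lie in $[1/C_\eps,C_\eps]$. Take $\psi$ equal to $1$ on $[\eps^3,1-\eps^3]$, and $k$ as in Lemma \ref{lem:decouple}. Fix a large $\theta$, and $l,u_1,\dots,u_l$ as in Lemma \ref{lem:strategy}. Fix $\gamma\leq\eps^3$ and the corresponding covering $\Jc$.

Write $N=N'+n$, where $n=\eps N+O(1)$ is the reserve and $l$ divides $N'$. Fill each $J$ with adjacent blocks. Their number $\mathsf b$ is at most $\theta^{-4/5}\Ic_\Jc/\tau$. Choose dyadic scales $r_0$ and $r_1$ within a factor $2$ of $\eps\tau$ and $\theta^{4/5}\tau$ respectively. All blocks have length within a factor $C_\eps$ of $r_1$.

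For $v$ on $[0,1]$, write $[v]_I(t)=v((t-t_I)/|I|)\one_I(t)$, and put $\Psi=\sum_I[\psi]_I$. For large $N$,
\begin{equation}\label{eq:Psi}
|\{\Psi\neq1\}|\leq C\eps^3,\qquad|\Psi'|\leq C_\eps/r_1 .
\end{equation}

\smallskip\noindent\emph{Step 2: the strategy.} Draw $N'$ paths in $l$ groups of equal size, with
\[
\xi_j=\frac1{N'}\sum_IA_I\big[\psi\,(u_{j,I}-\Pi_ku_{j,I})\big]_I,\qquad u_{j,I}=u_j\big(\sqrt l\,M^1_I,\dots,\sqrt l\,M_I^{j-1}\big).
\]
Here $M^j_I(s)=A_I^{-1}\big(M^j(t_I+|I|s)-M^j(t_I)\big)$ for $s\in[0,1]$. Set
\[
M_I=\sum_jM_I^j,\qquad h_I=\frac1l\sum_ju_{j,I},\qquad\Ac_I=\Ac(M_I+h_I).
\]
Since the $u_j$ are bounded, $\|\xi_j\|_\infty=O(\tau^{3/2})$ and $\|\xi_j'\|_\infty=O(\tau^{1/2})$. By Lemmas \ref{lem:steer}(3) and \ref{lem:decouple}(2), and the scaling $\Ec(v(\cdot/r))=r^{-1/2}\Ec(v)$,
\begin{equation}\label{eq:energy}
\frac{N'}l\,\Rc(\xi_j)\leq(1+\eps)(1+\gamma)^2\sum_I\frac{\|u_{j,I}\|_\Hc^2}{2l}+O(N\tau^2).
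\end{equation}
In particular $\Rc(\xi_j)=O(\tau^{3/2})$. By Pinsker's inequality, $P[\xi_j]$ is within $O(\tau^{3/4})=o(\tau^{1/2})$ of $P$ in total variation, whatever the previous groups are. So Lemma \ref{lem:cov}(1) remains valid under $P[\xi_j]$ for $|t-s|$ of order $\tau$.

Let $I$ tend to a regular time. Conditionally on the previous groups, and uniformly in them, the finite-dimensional laws of $\sqrt l\,M_I^j$ converge to those of $B$. This is the central limit theorem for summands of size $O(\tau)$. By Lemma \ref{lem:osc}, the modulus of continuity at scale $\delta$ is asymptotically $O(\delta^{1/8})$ in $L^8$. Hence $(\sqrt l\,M^j_I)_{j\leq l}$ converges in law, for the uniform norm, to $(B^j)_{j\leq l}$, with bounded eighth moments. Lemma \ref{lem:strategy} and dominated convergence over the position of $I$ give
\begin{equation}\label{eq:cell}
\sum_I\E^Q\Big[\frac1{2l}\sum_j\|u_{j,I}\|_\Hc^2+\theta\Ac_I\Big]\leq\mathsf b\,(\Lambda(\theta)+1)+o(1/\tau),\qquad\sum_I\E^Q\Ac_I^2\leq C\mathsf b+o(1/\tau).
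\end{equation}

\smallskip\noindent\emph{Step 3: a smooth minorant of $Y$.} We have $Y=M+\sum_IA_I[\psi\,(h_I-\Pi_kh_I)]_I$. With $c_I=\inf_I(M+A_I[h_I]_I)$, define
\[
g=(1-\Psi)M^{(r_0)}+\sum_I[\psi]_I\big(c_I-A_I[\Pi_kh_I]_I\big).
\]
Then
\[
Y-g=(1-\Psi)(M-M^{(r_0)})+\sum_I[\psi]_I\big(M+A_I[h_I]_I-c_I\big)\geq0 .
\]
By \eqref{eq:env}, the first term has mean at most $C\eps^{1/4}/\tau$ at every time. The function $M+A_I[h_I]_I-c_I$ has integral $A_I|I|\Ac_I$ over $I$, and mean at most $C_\theta A_I$ at every time of $I$. Using $\lambda\leq\nu$, \eqref{eq:vitali} and \eqref{eq:theta}, we get
\begin{equation}\label{eq:area}
\E^Q\int(Y-g)\di\lambda\leq\frac{C\eps^{1/4}}\tau+(1+\gamma)\sum_I\theta\,\E^Q\Ac_I+\frac{C_\theta\gamma}\tau .
\end{equation}

To estimate $\|g\|_{3/4}$, write $g=M^{(r_1)}+g_1+g_2$, with
\[
g_1=(1-\Psi)(M^{(r_0)}-M^{(r_1)}),\qquad g_2=\sum_I[\psi]_I\big(c_I-M^{(r_1)}-A_I[\Pi_kh_I]_I\big).
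\]
For dyadic $r\in[r_0,r_1)$, \eqref{eq:env}, \eqref{eq:interp} and \eqref{eq:Psi} give
\[
\big(\E^Q\|(1-\Psi)(M^{(r)}-M^{(2r)})\|^2_{3/4}\big)^{1/2}\leq C(\eps^3N)^{1/2}\big(r^{-1/2}+C_\eps r^{1/4}r_1^{-3/4}\big).
\]
Summing over $r$ yields $\E^Q\|g_1\|^2_{3/4}\leq C\eps^3N/r_0+C_\eps N/r_1$.

Since $h_I$ has mean zero, $c_I$ is the mean of $M$ over $I$ minus $A_I\Ac_I$. Also $\|\Pi_kh_I\|_{C^1}\leq C_\eps\|h_I\|_{L^1}\leq C_\eps(\Ac_I+\osc M_I)$. So Lemma \ref{lem:osc} and the second bound in \eqref{eq:cell} show that, for large $N$,
\[
\E^Q\int_0^T\big(g_2^2+r_1^2g_2'^2\big)\di t\leq C_\eps Nr_1^{1/2}.
\]
By \eqref{eq:interp}, $\E^Q\|g_2\|_{3/4}^2\leq C_\eps N/r_1$. Together with \eqref{eq:env} for $M^{(r_1)}$, this proves
\begin{equation}\label{eq:gnorm}
\frac1n\E^Q\|g\|^2_{3/4}\leq\frac{C\eps+C_\eps\theta^{-4/5}}\tau .
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} Let $E=\{\|g\|_\infty\leq\eta_0n/2\}$. Since $\|g\|_\infty\leq\|M\|_\infty+O(1/\tau)$, we have $Q(E^c)=O(1/N)$. Apply Lemma \ref{lem:glue} with $\xi=0$, and bound $\Kc_n(-g)$ by Lemma \ref{lem:repair}. By \eqref{eq:energy}--\eqref{eq:gnorm},
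\[
\limsup_N\tau\Kc_N(0)\leq(1+\eps)(1+\gamma)^2\,\frac{\Lambda(\theta)+1}{\theta^{4/5}}\,\Ic_\Jc+C_\theta\gamma+C_\eps\theta^{-4/5}+C\eps^{1/4}.
\]
Let $\gamma\to0$ and use \eqref{eq:sigma}. Then let $\theta\to\infty$ along a sequence realizing $\underline\cc$, and finally $\eps\to0$.
\end{proof}

\section{Extension to non-convex costs}\label{sec:nonconvex}

In this section $p\in C^2([0,T])$. We shall write $\Fc$ as an approximate minimum of $e^{o(N^{2/5})}$ convex costs. To apply Proposition \ref{pro:lower} to them, we need compactness of their multipliers in total variation.

\begin{lem}\label{lem:compact}
Let $\beta$ range over a bounded subset of $H^1(0,T)\times\R^{d'}$. The multipliers of the corresponding Gibbs solutions are absolutely continuous, and form a relatively compact subset of $L^1(0,T)$.
\end{lem}

\begin{proof}
Let $\tilde R=P^{\beta,0}$. It is the law of the diffusion with drift $\tilde b=b+a\nabla\log\varphi$, where $\partial_t\varphi+\Lc\varphi=(\beta_t\cdot f)\varphi$ and $\varphi(T)=e^{-\bar\beta\cdot f(T)}$. The function $\varphi$ is bounded below and all its space derivatives are bounded. The equation then shows that $\tilde b$ and $\partial_t\tilde b$ are bounded, and that $\sup_x|\partial_t^2\tilde b|\leq C(1+|\beta_t'|)$ is bounded in $L^2(0,T)$. Let $\tilde\Lc_t$ be the generator of $\tilde R$.

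Let $\varsigma$ be smooth and vanish on $[0,t_1/2]$. For small $h$ with $h\varsigma(T)\leq0$, let $\lambda^h$ be the image of $\lambda$ by $s_h(t)=t+h\varsigma(t)$, and $Z_h=\E^{\tilde R}\exp\int\chi\di\lambda^h\geq1$. We claim that
\begin{equation}\label{eq:shift}
|Z_h-Z_0|\leq C|h|,\qquad\text{and}\quad|Z_h+Z_{-h}-2Z_0|\leq Ch^2\ \text{ if }\varsigma(T)=0 .
\end{equation}
To prove this, we may replace $\lambda$ by a smooth density on $[t_1,T]$ with the same mass. Then $Z_h=\varphi_h(0,x_0)$, where
\[
\partial_t\varphi_h+\Lc^h\varphi_h+\lambda\one_K\varphi_h=0,\qquad\varphi_h(T)=1,\qquad\Lc_t^h=s_h'(t)\tilde\Lc_{s_h(t)} .
\]
Let $\mathsf H$ and $\mathsf V$ be the spaces $L^2$ and $H^1$ with weight $e^{-\sqrt{1+|x|^2}}$. The parabolic energy estimate bounds a solution in $\mathsf X=L^\infty_t\mathsf H\cap L^2_t\mathsf V$ by its terminal value in $\mathsf H$ and its source in $\mathsf S=L^1_t\mathsf H+L^2_t\mathsf V'$. By Gronwall's lemma, its constant depends on $\lambda$ only through the mass. In particular $\|\varphi_h\|_{\mathsf X}\leq C$.

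As operators from $\mathsf X$ to $\mathsf S$, $\Lc^h-\Lc^0$ is $O(h)$ and $\Lc^h+\Lc^{-h}-2\Lc^0$ is $O(h^2)$. For the latter, note that the drift coefficient is $O(h^2)$ in $L^2_tL^\infty_x$. Now $w_h=\varphi_h-\varphi_0$ solves the equation for $h=0$ with source $-(\Lc^h-\Lc^0)\varphi_h$, so $\|w_h\|_{\mathsf X}\leq C|h|$. The source for $w_h+w_{-h}$ is
\[
-(\Lc^h-\Lc^0)w_h-(\Lc^{-h}-\Lc^0)w_{-h}-(\Lc^h+\Lc^{-h}-2\Lc^0)\varphi_0,
\]
so $\|w_h+w_{-h}\|_{\mathsf X}\leq Ch^2$. Finally $w_h(0,x_0)=\E^{\tilde R}w_h(t_1/2,X_{t_1/2})$, which is a bounded linear form on $\mathsf H$ by the Gaussian bound. This proves \eqref{eq:shift}.

Up to a constant, $\Dc(\lambda^h)=\log Z_h-\int p\circ s_h\di\lambda$. If $\varsigma$ vanishes near $T$, then \eqref{eq:strong} and \eqref{eq:shift} give
\[
c\|\lambda^h-\lambda\|^2_{-3/4}\leq\Dc(\lambda^h)+\Dc(\lambda^{-h})-2\Dc(\lambda)\leq Ch^2 .
\]
Letting $h\to0$, we see that $(\varsigma\lambda)'$ is bounded in $H^{-3/4}$. Hence $\varsigma\lambda$ is bounded in $H^{1/4}$.

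If instead $\varsigma=1$ on $[t_1,T]$ and $h>0$, we get $\|\lambda^{-h}-\lambda\|^2_{-3/4}\leq Ch$. Test this against $(1-(T-t)/h)_+$, which vanishes on the support of $\lambda^{-h}$ and has norm $O(h^{-1/4})$ in $H^{3/4}$. This gives $\lambda([T-h/2,T])\leq Ch^{1/4}$. The two bounds imply the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}, part 2]
By Lemma \ref{lem:compact} and It\^o's formula, which shows that $y^P\in H^1$, every optimal $P$ has an absolutely continuous multiplier. So $\Ic(P)>0$ unless $\lambda=0$.

Consider any subsequence, and events $E_N$ with $Q_N(E_N)\geq\delta>0$. By \eqref{eq:limsup}, $H(Q_N|R^{\otimes N})\leq CN$. It\^o's formula under $Q_N$ writes $y^N$ as the sum of a curve $\tilde y$ with $\E\|\tilde y\|^2_{H^1}\leq C$ and a martingale whose supremum has second moment at most $C/N$. So on a subset of $E_N$ of probability at least $\delta/2$, we have $\|\tilde y\|_{H^1}\leq C$ and $\|y^N-\tilde y\|\leq CN^{-1/2}$.

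On this subset, interpolate $\tilde y$ affinely on a grid of mesh $T/\lceil N^{1/3}\rceil$, and round its nodal values to $N^{-1/3}\mathbb Z^{d'}$. The resulting curve $z$ is bounded in $H^1$ and satisfies $\|y^N-z\|\leq CN^{-1/3}$. It takes at most $\exp(CN^{1/3}\log N)$ values. Choose $L>0$ such that $\Fc_z=\Fc+L\|\cdot-z\|^2$ is convex on the curves bounded by $\|f\|_\infty$. For one of these values $z_N$, \eqref{eq:VN} gives
\[
e^{-NV^N}\leq e^{o(N^{2/5})}\,\E^{R^{\otimes N}}\big[e^{-N\Fc_{z_N}(y^N)};\Omega_N\big].
\]
Let $P_N=P^{\beta_N,\lambda_N}$ and $V(z_N)\geq V$ be the minimizer and the value of \eqref{eq:V} for the cost $\Fc_{z_N}$. By \eqref{eq:tilt} and convexity,
\begin{equation}\label{eq:last}
N(V^N-V)\geq N(V(z_N)-V)+\Kc_N^{P_N,0}(0)-o(N^{2/5}).
\end{equation}

In view of \eqref{eq:limsup}, $V(z_N)\to V$. Hence $\|y^{P_N}-z_N\|\to0$, and a subsequence of $P_N$ converges weakly to a minimizer $P$ of \eqref{eq:V}, with $y^P=\lim z_N$. The curves
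\[
\beta_{N,t}=\nabla_yF(t,y^{P_N}_t)+2L(y_t^{P_N}-z_{N,t})
\]
are bounded in $H^1$, so $\beta_N$ converges uniformly to the coefficient $\beta$ of $P$. By Lemma \ref{lem:compact}, a further subsequence of $\lambda_N$ converges in $L^1$. Passing to the limit in the definition of a Gibbs solution shows that the limit is the multiplier of $P$. Proposition \ref{pro:lower} and \eqref{eq:last} give
\[
\liminf N^{3/5}(V^N-V)\geq\cc\,\Ic(P)
\]
along this subsequence. Since \eqref{eq:limsup} holds for every minimizer, $P$ minimizes $\Ic$ among them.

Taking for $E_N$ the whole space proves the expansion. If the last assertion failed, we could take for $E_N$ the event that $y^N$ is at distance at least $\delta$ from the set in the statement. Then $y^P=\lim z_N$ would lie outside that set, a contradiction.
\end{proof}

\section{Application: the median of Brownian particles}\label{sec:appli}

Let $W^1,\dots,W^N$ be independent real Brownian motions started at $0$, and let $\mathrm{med}^N_t$ be the $\lceil N/2\rceil$-th largest of their values at time $t$. Its typical fluctuations are described in \cite{Sw07}. Theorem \ref{th:main} gives two terms for its large deviations above a barrier.

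\begin{cor}
Let $g\in C^\infty([0,T])$ satisfy $g(0)<0<\max g$. Let $V>0$ be the least relative entropy, with respect to Wiener measure, of a law $P$ with $P(W_t\geq g(t))\geq1/2$ for all $t$. Let $\lambda(t)\di t$ be the multiplier of this problem, and $\mu(t,\cdot)$ the density of $W_t$ under its minimizer. Then
\[
\log\Pb\big(\mathrm{med}^N_t\geq g(t)\ \ \forall\, t\leq T\big)=-NV-\cc\Big(\frac2\pi\Big)^{1/5}N^{2/5}\int_0^T\lambda(t)^{4/5}\mu(t,g(t))^{2/5}\di t+o(N^{2/5}),
\]
and the integral is positive.
\end{cor}

\begin{proof}
Apply Theorem \ref{th:main}(2) and \eqref{eq:VN} to $X=W-g$, with $K=[0,\infty)$, $p\equiv1/2$ and $F=G=0$. Wiener measure violates the constraint wherever $g>0$, so $V>0$ and $\lambda\neq0$.
\end{proof}

By comparison, if the barrier is imposed at a single date $t$ with $g(t)>0$, Stirling's formula gives a second term $-\frac12\log N$.

\end{document}
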